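\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\pf}[1]{\medskip\noindent{\it #1.}\ }

\title{A short proof of the limit theorems for quantile regression\\
in transformation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
Abstract
\end{center}

Dabrowska (2005) showed that in a censored transformation model the estimated
distribution function of the failure time within a covariate class is
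asymptotically Gaussian, and that its limit can be simulated with Gaussian
multipliers. We give a short proof of this theorem. It includes the large sample
theory of the underlying parameter estimates, which the original proof takes from
a second paper. After one use of the central limit theorem, all the expansions
come from a single deterministic comparison lemma.

\medskip
{\it Key words: transformation models, censored data, Gaussian multipliers,
quantile process.}

\section{Introduction}

In a transformation model, a failure time $T$ and a covariate $Z$ are linked by
\begin{equation}\label{model}
P(T\le t\mid Z=z)=F(\Gamma(t),\theta|z),
\end{equation}
where $F(\cdot,\theta|z)$ is a known parametric family of distribution functions
and $\Gamma$ is an unspecified increasing change of time. Proportional hazards and
proportional odds are the best known cases. The meaning of $(\theta,\Gamma)$
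changes with the family $F$, so a fitted model is often easier to read from the
quantiles of $F_D(t)=P(T\le t\mid Z\in D)$, with $D$ running over a few covariate
classes.

For proportional hazards, conditional quantiles were studied by Dabrowska and
Doksum (1987) and Burr and Doss (1993), and Lin, Fleming and Wei (1994) obtained
confidence bands for survival curves by simulation with Gaussian multipliers.
Dabrowska (2005) treated the general model (\ref{model}). Her main theorem,
Proposition 2 of that paper, states that a plug-in estimate of $F_D$ is
asymptotically Gaussian and that a multiplier process has the same limit, both
conditionally on the data and unconditionally.

We know of no proof other than hers, which has two layers. The first is an
expansion of the estimates of $(\theta,\Gamma)$, quoted from Dabrowska (2006).
There the estimate of $\Gamma$ is analysed, for every $\theta$, around the
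solution of a nonlinear population equation, and the score is treated as an
approximate V-process. The second layer applies multiplier central limit theorems
for Euclidean classes to an auxiliary process built from the true parameters, and
then replaces these parameters by estimates term by term. Related results cover
parts of the problem. Zucker, Gorfine and Hsu (2006) analyse a similar recursive
estimate in frailty models, also through a population solution for every parameter
value. Dobler, Pauly and Scheike (2018) and Dietrich, Dobler and de Gunst (2023)
justify multiplier methods by martingale arguments. The former work with Cox
models, and the latter take the expansion of the Euclidean estimate as a
hypothesis.

In this paper we prove both layers together, in three steps.
\begin{itemize}
\item[1.] The central limit theorem is used once, at the true parameter. By
compactness we may then fix a sequence of samples along which the normalized sums
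converge, and argue with ordinary limits.
\item[2.] The true transformation solves the {\it sample} equation up to a small
residual. One comparison of two approximate solutions therefore gives the slope of
the score, its limit at the true parameter, and the expansion of the estimated
transformation.
\item[3.] For a fixed sample the multiplier process is exactly Gaussian. Its
convergence requires only the limit of its covariance and a bound on the variance
of its increments.
\end{itemize}
Population solutions away from the true parameter, V-processes, multiplier central
limit theorems and the auxiliary process are not needed.

The individual devices are known. Step 1 is a form of the almost sure
representation argument used for the delta method by Gill (1989), with martingales
as in Andersen and Gill (1982). Helly--Bray arguments for Volterra equations appear
in Gill and Johansen (1990). Linearization of the recursion, Gronwall's inequality,
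truncation and fixed point arguments are used in the papers of Dabrowska and of
Zucker et al. The idea of Step 3 goes back to Lin, Fleming and Wei (1994). Our
contribution is the reduction of the whole theorem to the comparison in Step 2.

Section 2 states the results. Three misprints in the original formula for the
multiplier process are corrected there, and Section 3 shows that the one which
changes a sign has to be corrected. Propositions 1 and 2 are proved in Section 4.

\section{Estimation}

The data are $n$ independent copies of $(X,\delta,Z)$, where $X=T\wedge\tilde T$,
$\delta=1(T\le\tilde T)$, and the censoring time $\tilde T$ is independent of $T$
given $Z$. Put $N(t)=1(X\le t,\delta=1)$, $Y(t)=1(X\ge t)$ and
$N_.=n^{-1}\sum_iN_i$. Model (\ref{model}) holds with parameters $\Gamma_0$ and
$\theta_0\in R^d$, and $F(\cdot,\theta|z)$ has hazard rate
$\alpha(\cdot,\theta,z)=\exp\ell(\cdot,\theta,z)$.

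We write $y=(x,\theta)$ and $y_0(t)=(\Gamma_0(t),\theta_0)$. A prime, a dot and
$\nabla$ denote derivatives in $x$, $\theta$ and $y$, and
$\alpha_i(y)=\alpha(y,Z_i)$, $\ell_i=\log\alpha_i$. For functions on $[0,\tau]$,
$\|f\|$ is the supremum norm and $\|f\|_v$ is $|f(0)|$ plus the total variation.
Weak convergence, written $\Rightarrow$, refers to the supremum norm and to outer
probabilities, as in van der Vaart and Wellner (1996).

\head{Condition 1}
\begin{itemize}
\item[(i)] $\Gamma_0$ is continuous and nondecreasing, $\Gamma_0(0)=0$, and
$EY(\tau)>0$.
\item[(ii)] There are $x_0>\Gamma_0(\tau)$ and a closed ball $\Theta_0$ centred at
$\theta_0$ such that $\ell$, $\nabla\ell$ and $\nabla^2\ell$ are bounded and
continuous on $\cY=[0,x_0]\times\Theta_0$, uniformly in $z$.
\end{itemize}

Let $S(y,t)=n^{-1}\sum_iY_i(t)\alpha_i(y)$ and $s(y,t)=ES(y,t)$. When the argument
$y$ of a population quantity is omitted, it equals $y_0(t)$. Thus
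$EN(dt)=s(t)\Gamma_0(dt)$. Define
\begin{gather*}
\cV(t)=\frac{E[Y(t)\alpha(\nabla\ell)^{\otimes2}]}{s(t)}
-\Big(\frac{\nabla s}{s}\Big)^{\otimes2}(t)
=\begin{pmatrix}v&\rho^T\\ \rho&\bar v\end{pmatrix}(t),\\
C(dt)=\frac{EN(dt)}{s^2(t)},\qquad \cP(u,t)=\exp\Big(-\int_u^ts'\,dC\Big),\\
\dot\Gamma(t)=-\int_0^t\cP(u,t)\dot s(u)C(du),\qquad
K(t,t')=\int_0^{t\wedge t'}\cP(u,t)\cP(u,t')C(du).
\end{gather*}
Here $v$ is a scalar and $\rho$ a $d$-vector. For an $R^d$-valued function $\phi$,
put $\rho_\phi=\rho-v\phi$ and let $J(\phi)$ be the $d\times(1+d)$ matrix
$[-\phi,\,I]$. From now on $\phi$ is the solution of
\begin{equation}\label{fred}
\phi(t)+\dot\Gamma(t)=\int_0^\tau K(t,u)\rho_\phi(u)EN(du).
\end{equation}
The kernel $K$ is continuous and nonnegative definite, so $I+K$ is invertible on
$L_2(v\,dEN)$. Hence the solution exists and is unique, and (\ref{fred}) shows that
it is continuous. Set $\Sigma=\Sigma_1+\Sigma_2$, where
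\[
\Sigma_1=\int_0^\tau J(\phi)\cV J(\phi)^TdEN,\qquad
\Sigma_2=\int_0^\tau\!\!\int_0^\tau K(t,u)\rho_\phi(t)\rho_\phi(u)^TEN(du)EN(dt).
\]
Both matrices are nonnegative definite.

For given $\theta$, the transformation is estimated by the recursion of
Bagdonavi\v{c}ius and Nikulin (1999),
\begin{equation}\label{rec}
\Gamma_{n\theta}(t)=\int_0^t\frac{N_.(du)}{S(y_{n\theta}(u-),u)},\qquad
y_{n\theta}(t)=(\Gamma_{n\theta}(t),\theta).
\end{equation}
With an estimate $\phi_{n\theta}$ of $\phi$, Dabrowska's score is
\[
U_n(\theta)=\frac1n\sum_{i=1}^n\int_0^\tau
J(\phi_{n\theta}(t))\,b_i(y_{n\theta}(t),t)\,N_i(dt),\qquad
b_i(y,t)=\nabla\ell_i(y)-\frac{\nabla S}{S}(y,t).
\]
Let $B_n=\{\theta:|\theta-\theta_0|\le\epsilon_n\}$, where $\epsilon_n\to0$ and
$\sqrt n\,\epsilon_n\to\infty$.

\head{Condition 2} The matrix $\Sigma_1$ is non-singular,
$\|\phi_{n\theta_0}-\phi\|\to_P0$, and
\[
\kappa_n=\|\phi_{n\theta_0}\|_v+\sup_{\theta\ne\tilde\theta\in B_n}
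\frac{\|\phi_{n\theta}-\phi_{n\tilde\theta}\|_v}{|\theta-\tilde\theta|}=O_P(1).
\]

Condition 2 is the hypothesis of Proposition 1 in Dabrowska (2005), and Condition 1
follows from her model assumptions and her Condition 1 (iii), (v) and (vi). She
also allows the smoothness assumptions to be placed on
$\alpha(\Phi(x),\theta,z)\Phi'(x)$, for a $C^2$ change of scale $\Phi$. Then
$\alpha$ is the product of a hazard satisfying (ii) and a positive $C^1$ function
of $x$ alone. Our proofs cover this case too, because second derivatives are used
only to differentiate $b_i$, and such a factor cancels from $b_i$ and from $\cV$.

\head{Proposition 1} Assume Conditions 1 and 2. With probability tending to 1,
$U_n$ has exactly one zero $\hat\theta$ in $B_n$. For
$\hat\Gamma=\Gamma_{n\hat\theta}$ we have
\[
\sqrt n\,(\hat\theta-\theta_0,\ \hat\Gamma-\Gamma_0)\Rightarrow
(H,\ W_0+\dot\Gamma^TH),
\]
where $(H,W_0)$ is centred Gaussian, $W_0$ has continuous paths, and
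\begin{equation}\label{cov0}
\cov H=\Sigma^{-1},\quad \cov(H,W_0(t))=-\Sigma^{-1}[\phi+\dot\Gamma](t),\quad
\cov(W_0(t),W_0(t'))=K(t,t').
\end{equation}

Now let $\cD$ be a finite partition of the covariate space with
$\pi(D)=P(Z\in D)>0$ for all $D\in\cD$, and let $\cT=[0,\tau]\times\cD$. With
$\hat\pi(D)$ the sample proportion and $\hat y=y_{n\hat\theta}$, the estimate of
$F_D$ is
\[
\hat F_D(t)=F_{nD}(\hat y(t)),\qquad
F_{nD}(y)=\frac1{n\hat\pi(D)}\sum_{i=1}^n1(Z_i\in D)F(y|Z_i).
\]
The limit process will be
\begin{equation}\label{W}
W(t,D)=W_1(t,D)+\psi_1(t,D)W_0(t)+\psi_2(t,D)^TH,
\end{equation}
where
\[
\psi_1(t,D)=E[F'(y_0(t)|Z)\mid Z\in D],\qquad
\psi_2(t,D)=\psi_1(t,D)\dot\Gamma(t)+E[\dot F(y_0(t)|Z)\mid Z\in D],
\]
and $W_1$ is a continuous centred Gaussian process, independent of $(H,W_0)$, with
\begin{equation}\label{cov1}
\cov(W_1(t,D),W_1(t',D'))=\frac{1(D=D')}{\pi(D)}
\cov\big[F(y_0(t)|Z),F(y_0(t')|Z)\mid Z\in D\big].
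\end{equation}

A hat on any other population quantity denotes its plug-in estimate. Expectations
become sample means, $y_0(t)$ becomes $\hat y(t-)$, $\phi$ becomes
$\phi_{n\hat\theta}$, and
\[
\hat\cP(u,t)=\prod_{u<w\le t}\big[1-\hat s\,'(w)\hat C(\{w\})\big].
\]
In $\hat\cV$, $\hat\psi_1$ and $\hat\psi_2$ one may equally use $\hat y(t)$.
Estimates are given fixed values on the event, of vanishing probability, where they
are undefined. Let $V_{1i}$, $V_{2i}$ and the $d$ components of $V_3$ be
independent standard normal variables, independent of the data, and put
\begin{align}
W_1^\#(t,D)&=\frac1{\sqrt n\,\hat\pi(D)}\sum_{i=1}^nV_{1i}1(Z_i\in D)
[F(\hat y(t)|Z_i)-\hat F_D(t)],\notag\\
W_0^\#(t)&=\frac1{\sqrt n}\sum_{i=1}^nV_{2i}N_i(t)
\frac{\hat\cP(X_i,t)}{\hat s(X_i)},\notag\\
H^\#&=\hat\Sigma^{-1}\Big[\hat\Sigma_1^{1/2}V_3
-\int_0^\tau W_0^\#\hat\rho_\phi\,dN_.\Big],\label{Hs}\\
W^\#&=W_1^\#+\hat\psi_1W_0^\#+\hat\psi_2^{\,T}H^\#.\notag
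\end{align}
We write $E_V$ for expectation over the multipliers, and $BL_1$ for the real
functions on $\ell^\infty(\cT)$ that are bounded by 1 and have Lipschitz constant
at most 1. The main theorem is as follows.

\head{Proposition 2} Assume Conditions 1 and 2.
\begin{itemize}
\item[(i)] The process $\hat W(t,D)=\sqrt n[\hat F_D(t)-F_D(t)]$ satisfies
$\hat W\Rightarrow W$ in $\ell^\infty(\cT)$. In particular $\hat F_D$ is uniformly
consistent.
\item[(ii)] We have $\sup_{f\in BL_1}|E_Vf(W^\#)-Ef(W)|\to_P0$. Unconditionally,
$(\hat W,W^\#)$ converges weakly to a pair of independent copies of $W$.
\end{itemize}

The multiplier process printed in Dabrowska (2005) has $V_{1n}$ for $V_{1i}$, has
the scalar $\hat\psi_1$ for the vector $\hat\psi_2$ in the term containing $V_3$,
and has a plus sign before the integral in (\ref{Hs}). The version above is the one
that agrees with the covariances (\ref{cov0}), which are also hers. Likewise,
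(\ref{cov1}) is the covariance of the term she calls $\hat W_1$, and replaces the
first formula in her display (14).

The limit of the quantile process follows by inversion, as in Vervaat (1972). Let
$Q_D(p)=\inf\{t:F_D(t)\ge p\}$, and define $\hat Q_D$ from $\hat F_D$ in the same
way.

\head{Proposition 3} Assume Conditions 1 and 2. Suppose that $\Gamma_0$ has a
continuous positive derivative $\gamma$ on $[t_1,t_2]\subset[0,\tau]$, and that
$F_D(t_1)<p_1\le p_2<F_D(t_2)$ for all $D$. Let
$\lambda_D(t)=\psi_1(t,D)\gamma(t)$. Then, in $\ell^\infty([p_1,p_2]\times\cD)$,
\[
\sqrt n[\hat Q_D(p)-Q_D(p)]\Rightarrow-W(Q_D(p),D)/\lambda_D(Q_D(p)).
\]

\pf{Proof} Put $q_n=-\hat W(Q_D(p),D)/\lambda_D(Q_D(p))$ and
$t^\pm=Q_D(p)+(q_n\pm\epsilon)/\sqrt n$, where $\epsilon>0$. On $[t_1,t_2]$ the
function $F_D$ has the continuous positive derivative $\lambda_D$. Since $\hat W$
is bounded in probability and asymptotically equicontinuous,
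\[
\sqrt n[\hat F_D(t^\pm)-p]=\hat W(t^\pm,D)+\sqrt n[F_D(t^\pm)-p]
=\pm\epsilon\lambda_D(Q_D(p))+o_P(1)
\]
uniformly in $(p,D)$. As $\hat F_D$ is monotone, $t^-\le\hat Q_D(p)\le t^+$ for all
$(p,D)$ with probability tending to 1. Thus
$\sqrt n[\hat Q_D-Q_D]=q_n+o_P(1)$ uniformly, and Proposition 2 (i) applies. \done

\section{Example}

In the proportional odds model,
$\alpha(x,\theta,z)=e^{\theta^Tz}/(1+xe^{\theta^Tz})$, and Condition 1 (ii) holds
whenever $Z$ is bounded. We use this model to show that the sign in (\ref{Hs})
matters. With a plus sign, the proof in Section 4 gives a limit in which
$\cov(H,W_0(t))$ is reversed. The variance of that limit differs from the variance
of $W(t,D)$ by
\begin{equation}\label{gap}
4\psi_1(t,D)\psi_2(t,D)^T\Sigma^{-1}[\phi+\dot\Gamma](t).
\end{equation}

Take $Z$ uniform on $\{0,1\}$, $\theta_0\ne0$, $\Gamma_0(t)=t$, no censoring, and
$D=\{0\}$. All population quantities are then continuous in $t$. At $t=0$ we have
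$\phi=0$, $\dot\ell=z$ and $\ell'=-1+(1-e^{\theta_0})z$. Hence $\bar v(0)>0$,
$\Sigma_1>0$ and $\rho_\phi(0)=(1-e^{\theta_0})\bar v(0)\ne0$. It follows that
\[
\int_0^\tau[\phi+\dot\Gamma]\rho_\phi\,dEN=\Sigma_2
=\int_0^\tau\Big[\int_u^\tau\cP(u,t)\rho_\phi(t)EN(dt)\Big]^2C(du)>0,
\]
so $[\phi+\dot\Gamma](t)\ne0$ for some $t>0$. Also $\psi_1>0$, and
$\psi_2=\psi_1\dot\Gamma<0$ for $t>0$, because $\dot F(y|0)=0$ and $\dot s>0$. Thus
(\ref{gap}) does not vanish identically. Under proportional hazards $\rho_\phi=0$,
and the sign has no effect.

\section{Proofs}

Besides the basic theory of weak convergence, we use three standard results.
\begin{itemize}
\item[(A)] Independent copies of a bounded monotone process on $[0,\tau]$ satisfy
the central limit theorem, and hence the law of large numbers, in the supremum norm
(van der Vaart and Wellner, 1996, Example 2.11.16). By taking differences, so do
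copies of a left or right continuous process whose norm $\|\cdot\|_v$ is bounded by
a constant. The limit is a tight Gaussian process, so its paths are continuous if
its covariance is.
\item[(B)] If square integrable martingales start at 0 and their predictable
variations at $\tau$ tend to 0 in probability, then so do their supremum norms
(Lenglart's inequality; Andersen and Gill, 1982, Appendix I).
\item[(C)] Continuous processes $G_n$ on $[0,1]$ with $G_n(0)=0$ and
$E|G_n(a)-G_n(a')|^4\le c|a-a'|^2$ form a tight sequence in $C[0,1]$
(Kolmogorov's criterion; Billingsley, 1968, Theorem 12.3).
\end{itemize}
The letter $c$ denotes constants that do not depend on $n$. We discard the null set
of samples with a failure at time 0.

A {\it path} is a function $y(t)=(\Gamma(t),\theta)$ with values in $\cY$, where
$\Gamma$ is cadlag and $\theta$ is constant. Its residual in (\ref{rec}) and its
unweighted score are
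\[
\Psi_n[y](t)=\Gamma(t)-\int_0^t\frac{N_.(du)}{S(y(u-),u)},\qquad
R_n[y](t)=\frac1n\sum_{i=1}^n\int_0^tb_i(y(u),u)N_i(du).
\]
Thus $\Psi_n[y_{n\theta}]=0$ and
$U_n(\theta)=\int_0^\tau J(\phi_{n\theta})\,dR_n[y_{n\theta}]$. At the true path,
define $\Xi_n=(\xi_n,\zeta_n,\eta_n,W_{1n})$ by
\begin{gather*}
\xi_n=-\sqrt n\,\Psi_n[y_0],\qquad \zeta_n=\sqrt n\,R_n[y_0],\qquad
\eta_n=\int_0^\tau J(\phi)\,d\zeta_n,\\
W_{1n}(t,D)=\sqrt n\,[F_{nD}(y_0(t))-F_D(t)].
\end{gather*}
We also need the sample means of
\begin{equation}\label{list}
\begin{gathered}
N(t),\qquad \int_0^t\nabla^2\ell(y_0(u),Z)N(du),\qquad
Y(t)\,\big(\alpha,\ \nabla\alpha,\ \nabla^2\alpha,\
\alpha(\nabla\ell)^{\otimes2}\big)(y,Z),\\
1(Z\in D)\,\big(1,\ F(y|Z),\ \nabla F(y|Z),\ F(y|Z)F(\tilde y|Z)\big).
\end{gathered}
\end{equation}
Let $\Delta_n$ be $\|\phi_{n\theta_0}-\phi\|$ plus the largest deviation of these
means from their expectations, over $t\le\tau$, $y,\tilde y\in\cY$ and $D\in\cD$.

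\head{Lemma 1} We have $\Delta_n\to_P0$ and
$\Xi_n\Rightarrow\Xi=(\xi,\zeta,\eta,W_1)$, a centred Gaussian process with
continuous paths. The components $\xi$, $\eta$ and $W_1$ are independent, with
covariances $C(t\wedge t')$, $\Sigma_1$ and (\ref{cov1}).

\pf{Proof} For fixed $y,\tilde y$ the means of (\ref{list}) converge uniformly in
$t$ by (A). They are equicontinuous in $(y,\tilde y)$ on a compact set, so
$\Delta_n\to_P0$.

The processes $M_i=N_i-\int_0^\cdot Y_i\alpha_i(y_0)d\Gamma_0$ are orthogonal
martingales, with predictable variations $\int_0^\cdot Y_i\alpha_i(y_0)d\Gamma_0$,
for the usual filtration in which the covariates are known at time 0. With
probability tending to 1 someone is at risk at $\tau$. Then, since
$\sum_iY_i\alpha_ib_i=0$,
\[
\xi_n(t)=\frac1{\sqrt n}\sum_i\int_0^t\frac{M_i(du)}{S(y_0(u),u)},\qquad
\zeta_n(t)=\frac1{\sqrt n}\sum_i\int_0^tb_i(y_0(u),u)M_i(du).
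\]
By (B), replacing $S,\nabla S$ by $s,\nabla s$ in these integrals changes
$\xi_n,\zeta_n,\eta_n$ by $o_P(1)$. After this replacement, and apart from the
factor $\pi(D)/\hat\pi(D)\to_P1$ in $W_{1n}$, the process $\Xi_n$ is a normalized
sum of iid centred processes to which (A) applies. The covariances of $\xi$ and
$\eta$ are the expected predictable variations, and (\ref{cov1}) is immediate.
Finally, $\xi$ and $\eta$ are uncorrelated because
$E[Y\alpha(\nabla\ell-\nabla s/s)]=0$, and both are uncorrelated with $W_1$ because
martingale integrals have mean zero given the covariates. \done

Consider a non-random sequence of samples, one of size $n$ for each $n$ in an
infinite set of integers. Call it {\it regular} if $\Delta_n\to0$, $\kappa_n$ is
bounded, and $\Xi_n$ converges uniformly to a continuous limit
$\Xi^\circ=(\xi^\circ,\zeta^\circ,\eta^\circ,W_1^\circ)$. Subsequences of a regular
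sequence are regular.

\head{Lemma 2} If a statistic $r_n$ tends to 0 along every regular sequence, then
$r_n\to_P0$. Consequently, if $\Lambda$ is a bounded linear map and a statistic
converges in norm to $\Lambda\Xi^\circ$ along every regular sequence, then it
equals $\Lambda\Xi_n+o_P(1)$ and converges weakly to $\Lambda\Xi$.

\pf{Proof} Suppose that $P^*(|r_n|>\epsilon)>3\epsilon$ for infinitely many $n$.
Choose $m$ with $\limsup P^*(\kappa_n>m)<\epsilon$, and a compact set ${\cal K}$ of
continuous functions with $P(\Xi\notin{\cal K})<\epsilon$. By Lemma 1 and the
portmanteau theorem, for each $j$,
\[
\limsup_nP^*\big(\Delta_n+{\rm dist}(\Xi_n,{\cal K})\ge1/j\big)<\epsilon.
\]
So there are samples of sizes $n_1<n_2<\cdots$ such that the $j$th has
$|r_n|>\epsilon$, $\kappa_n\le m$ and $\Delta_n+{\rm dist}(\Xi_n,{\cal K})<1/j$. By
compactness they contain a regular subsequence, which is a contradiction. For the
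second claim, let $r_n$ be the distance from the statistic to $\Lambda\Xi_n$. \done

{\it We now fix a regular sequence and take $n$ large. Limits of functions are
uniform on $[0,\tau]$.} Since $\Delta_n\to0$ and $EY(\tau)>0$, the function $S$ is
bounded away from 0 on $\cY\times[0,\tau]$. Hence $1/S$ and $b_i$ are Lipschitz in
$y$, uniformly in $n$, $i$ and $t$. Moreover, if $y_n\to y_0$, then the means of
(\ref{list}) evaluated at $y_n(t)$ converge to their expectations at $y_0(t)$.
These limits have one-sided limits in $t$, by dominated convergence.

By a step function we mean a right continuous one that vanishes at 0 and has
finitely many jumps. Summation by parts gives, for a step function $R$,
\begin{equation}\label{abel}
\Big|\int_0^\tau f\,dR\Big|\le2\|f\|_v\|R\|.
\end{equation}
Induction over the jumps of $N_.$, whose sum is at most 1, gives Gronwall's
inequality:
\begin{equation}\label{gron}
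|g(t)|\le a+c\int_0^t|g(u-)|N_.(du)\ \mbox{ for all }t\le\tau
\qquad\mbox{implies}\qquad\|g\|\le ae^c.
\end{equation}
Let $Lf$ be the solution of $g=f-\int_0^\cdot gs'\,dC$, that is,
\[
Lf(t)=f(t)-\int_0^tf(u)\cP(u,t)s'(u)C(du).
\]
The operator $L$ is bounded. For $f(0)=0$, integration by parts gives
$Lf(t)=\int_0^t\cP(u,t)f(du)$. In particular
$\dot\Gamma=-L(\int_0^\cdot\dot s\,dC)$. Also $L1=\cP(0,\cdot)$.

\head{Lemma 3}
\begin{itemize}
\item[(i)] Let $A_n\to A$, where the $A_n$ are step functions with
$\|A_n\|_v\le c$. If $f_n\to f$ and $f$ has one-sided limits, then
$\int_0^\cdot f_n\,dA_n\to\int_0^\cdot f\,dA$.
\item[(ii)] Let $g_n(t)=f_n(t)-\int_0^tg_n(u-)a_n(u)N_.(du)$, where
$a_n\to s'/s^2$, $f_n\to f$ and $f$ is continuous. Then $g_n\to Lf$.
\end{itemize}

\pf{Proof} Part (i) is clear when $f_n=f$ is the indicator of an interval. In
general $f$ is a uniform limit of linear combinations of such indicators, and a
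change of at most $\epsilon$ in the integrand changes each integral by at most
$c\epsilon$. In (ii), put $g=Lf$. By (i),
$(g_n-g)(t)=o(1)-\int_0^t(g_n-g)(u-)a_n(u)N_.(du)$, and (\ref{gron}) applies. \done

The next lemma is the comparison on which all the expansions rest.

\head{Lemma 4} Let the paths $y_n=(\Gamma_n,\theta_n)$ and
$\tilde y_n=(\tilde\Gamma_n,\tilde\theta_n)$ converge to $y_0$, and let
$\phi_n\to\phi$. Suppose that, for some numbers $c_n$ and a continuous $f$,
\[
c_n(\theta_n-\tilde\theta_n)\to h,\qquad
c_n(\Psi_n[y_n]-\Psi_n[\tilde y_n])\to f.
\]
Then
\begin{align}
c_n(\Gamma_n-\tilde\Gamma_n)&\to Lf+\dot\Gamma^Th,\label{c1}\\
c_n\int_0^\tau J(\phi_n)\,d(R_n[y_n]-R_n[\tilde y_n])
&\to-\Sigma h-\int_0^\tau(Lf)\rho_\phi\,dEN.\label{c2}
\end{align}

\pf{Proof} Put $g_n=c_n(\Gamma_n-\tilde\Gamma_n)$ and
$h_n=c_n(\theta_n-\tilde\theta_n)$. The mean value theorem for $1/S$ gives
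\[
g_n(t)=c_n(\Psi_n[y_n]-\Psi_n[\tilde y_n])(t)-\int_0^t\bar a_n^Th_n\,dN_.
-\int_0^tg_n(u-)a_n(u)N_.(du),
\]
where $(a_n,\bar a_n)(u)$ is the value of $(S',\dot S)/S^2$ at a point between
$y_n(u-)$ and $\tilde y_n(u-)$. It converges to $(s',\dot s)/s^2$. By Lemma 3,
$g_n$ converges to $g=L(f-\int_0^\cdot\dot s^Th\,dC)=Lf+\dot\Gamma^Th$, which is
(\ref{c1}).

Next, $\nabla b_i=\nabla^2\ell_i-\nabla^2\log S$. Hence, uniformly in $i$ and $t$,
\[
c_n[b_i(y_n(t),t)-b_i(\tilde y_n(t),t)]
=[\nabla^2\ell_i(y_0(t))-\nabla^2\log s(t)]\binom{g(t)}{h}+o(1).
\]
Differentiating $s$ twice shows that
$\nabla^2\log s=E[Y\alpha\nabla^2\ell]/s+\cV$. So $\Delta_n\to0$ and Lemma 3 (i)
give
\[
\frac1n\sum_i\int_0^\cdot[\nabla^2\ell_i(y_0)-\nabla^2\log s]\,dN_i
\to-\int_0^\cdot\cV\,dEN.
\]
By Lemma 3 (i) again, the left side of (\ref{c2}) tends to
$-\int_0^\tau J(\phi)\cV\binom gh\,dEN$. The first column of $J(\phi)\cV$ is
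$\rho_\phi$, and $\binom gh=J(\phi)^Th+\binom{g+\phi^Th}{0}$. Therefore
\[
J(\phi)\cV\binom gh=J(\phi)\cV J(\phi)^Th+\rho_\phi[\phi+\dot\Gamma]^Th
+\rho_\phi Lf.
\]
The first term integrates to $\Sigma_1h$, and the second to $\Sigma_2h$ by
(\ref{fred}). \done

\pf{Proof of Proposition 1} We begin with the bounds
\begin{equation}\label{cons}
\sup_{\theta\in B_n}\big(\|y_{n\theta}-y_0\|+\|R_n[y_{n\theta}]\|
+\|\phi_{n\theta}-\phi\|\big)\to0.
\end{equation}
For $\theta\in B_n$, let $\Gamma^*$ solve (\ref{rec}) with the argument $x$ of $S$
replaced by $x\wedge x_0$. Since $1/S$ is Lipschitz,
\[
|\Gamma^*-\Gamma_0|(t)\le n^{-1/2}\|\xi_n\|+c\epsilon_n
+c\int_0^t|\Gamma^*-\Gamma_0|(u-)N_.(du).
\]
By (\ref{gron}), $\|\Gamma^*-\Gamma_0\|\le c\epsilon_n$. Hence $\Gamma^*<x_0$, and
so $\Gamma^*=\Gamma_{n\theta}$. The other two terms in (\ref{cons}) are then at
most $n^{-1/2}\|\zeta_n\|+c\epsilon_n$ and $\Delta_n+\kappa_n\epsilon_n$.

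Define bounded linear functions of $\Xi$ by
\begin{equation}\label{lin}
W_0=L\xi,\qquad H=\Sigma^{-1}\Big[\eta-\int_0^\tau W_0\rho_\phi\,dEN\Big],
\end{equation}
and let $W_0^\circ$ and $H^\circ$ be their values at $\Xi^\circ$. We apply Lemma 4
three times.

\smallskip
{\it The slope of the score.} Take any $\theta_n\ne\tilde\theta_n$ in $B_n$, put
$c_n=1/|\theta_n-\tilde\theta_n|$, and pass to a subsequence on which
$c_n(\theta_n-\tilde\theta_n)\to h$. We have
\[
U_n(\theta_n)-U_n(\tilde\theta_n)
=\int_0^\tau J(\phi_{n\theta_n})\,d(R_n[y_{n\theta_n}]-R_n[y_{n\tilde\theta_n}])
+\int_0^\tau[J(\phi_{n\theta_n})-J(\phi_{n\tilde\theta_n})]\,
dR_n[y_{n\tilde\theta_n}].
\]
Multiply by $c_n$. The first term tends to $-\Sigma h$, by (\ref{c2}) with $f=0$.
The second is at most $2\kappa_n\|R_n[y_{n\tilde\theta_n}]\|\to0$, by (\ref{abel})
and (\ref{cons}). As this applies to every choice of points along every
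subsequence,
\begin{equation}\label{slope}
\sup_{\theta\ne\tilde\theta\in B_n}
\frac{|U_n(\theta)-U_n(\tilde\theta)+\Sigma(\theta-\tilde\theta)|}
{|\theta-\tilde\theta|}\to0.
\end{equation}

{\it The score at $\theta_0$.} Write
\[
\sqrt n\,U_n(\theta_0)=\eta_n
+\sqrt n\int_0^\tau J(\phi_{n\theta_0})\,d(R_n[y_{n\theta_0}]-R_n[y_0])
+\int_0^\tau[J(\phi_{n\theta_0})-J(\phi)]\,d\zeta_n.
\]
The second term tends to $-\int_0^\tau W_0^\circ\rho_\phi\,dEN$, by (\ref{c2}) with
$c_n=\sqrt n$, $h=0$ and $f=\xi^\circ$. In the third, write
$\zeta_n=(\zeta_n-\zeta_m)+\zeta_m$, where $m$ is another index of the sequence. By
(\ref{abel}) this term is at most
\[
2(\kappa_n+\|\phi\|_v)\|\zeta_n-\zeta_m\|+\Delta_n\|\zeta_m\|_v.
\]
Here $\|\phi\|_v\le\liminf\kappa_n<\infty$, so the bound tends to 0 as
$n\to\infty$ and then $m\to\infty$. Thus
$\sqrt n\,\Sigma^{-1}U_n(\theta_0)\to H^\circ$.

\smallskip
{\it The estimates.} By (\ref{slope}), the map
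$\theta\mapsto\theta+\Sigma^{-1}U_n(\theta)$ has Lipschitz constant $o(1)$ on
$B_n$. It moves $\theta_0$ by $O(n^{-1/2})=o(\epsilon_n)$, so it is a contraction
of $B_n$ into itself. Its fixed point $\hat\theta$, the limit of the iterates from
$\theta_0$, is the only zero of $U_n$ in $B_n$. By (\ref{slope}),
$\hat\theta-\theta_0=\Sigma^{-1}U_n(\theta_0)+o(|\hat\theta-\theta_0|)$. This gives
the first limit in
\begin{equation}\label{est}
\sqrt n(\hat\theta-\theta_0)\to H^\circ,\qquad
\sqrt n(\hat\Gamma-\Gamma_0)\to W_0^\circ+\dot\Gamma^TH^\circ.
\end{equation}
The second is (\ref{c1}) for the paths $\hat y$ and $y_0$, with $f=\xi^\circ$.

Now apply Lemma 2 to the indicator that $U_n$ fails to have exactly one zero in
$B_n$, and to (\ref{est}). This proves the proposition with $(H,W_0)$ given by
(\ref{lin}). By Lemma 1, $W_0(t)=\int_0^t\cP(u,t)\xi(du)$ has covariance $K$ and is
independent of $\eta$. Hence $\cov H=\Sigma^{-1}(\Sigma_1+\Sigma_2)\Sigma^{-1}$ and
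$\cov(H,W_0(t))=-\Sigma^{-1}\int_0^\tau K(t,\cdot)\rho_\phi\,dEN$. In view of
(\ref{fred}), these are the covariances (\ref{cov0}). \done

\pf{Proof of Proposition 2} (i) By the mean value theorem,
\[
\hat W(t,D)=W_{1n}(t,D)+\nabla F_{nD}(y^*)^T\sqrt n\,[\hat y(t)-y_0(t)]
\]
for some $y^*$ between $\hat y(t)$ and $y_0(t)$. Along a regular sequence,
(\ref{est}) shows that this converges to
$W_1^\circ+\psi_1W_0^\circ+\psi_2^TH^\circ$. Lemma 2 gives $\hat W\Rightarrow W$,
and $W_1$ is independent of $(H,W_0)$ by Lemma 1 and (\ref{lin}).

\smallskip
(ii) Fix a regular sequence, so that only the multipliers are random. Then
$(W_1^\#,W_0^\#,H^\#)$ is centred Gaussian. The process $W_1^\#$ is independent of
the other two components, and its covariance is the sample version of (\ref{cov1}),
which converges to (\ref{cov1}). The process $W_0^\#$ has covariance $\hat K$, and
\[
\cov H^\#=\hat\Sigma^{-1},\qquad
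\cov(H^\#,W_0^\#(t))=-\hat\Sigma^{-1}\int_0^\tau\hat K(t,\cdot)\hat\rho_\phi\,dN_..
\]

By (\ref{cons}), the plug-in estimates of $s$, $\nabla s$, $\cV$, $\phi$ and
$\rho_\phi$ converge to these functions. The estimates of $\cP(0,\cdot)$ and
$\dot\Gamma$ solve the equation in Lemma 3 (ii) with $a_n=\hat s\,'/\hat s^2$, and
with $f_n=1$ and $f_n\to-\int_0^\cdot\dot s\,dC$ respectively. So they converge
too, and so do $\hat\psi_1$, $\hat\psi_2$ and
$\hat\cP(u,t)=\hat\cP(0,t)/\hat\cP(0,u)$. Since
\[
\hat K(t,u)=\hat\cP(0,t)\hat\cP(0,u)\int_0^{t\wedge u}\hat\cP(0,w)^{-2}\hat C(dw),
\]
Lemma 3 (i) gives in turn the convergence of $\hat K$, of
$\int_0^\tau\hat K(t,\cdot)\hat\rho_\phi\,dN_.$ (split the integral at $t$), and of
$\hat\Sigma_1$ and $\hat\Sigma_2$. Hence the finite dimensional distributions of
$(W_1^\#,W_0^\#,H^\#)$ converge to those of the Gaussian triple $(W_1,W_0,H)$.

For tightness, let $G$ be $W_0^\#$ or $W_1^\#(\cdot,D)$. Let $u<t$ and
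$\nu=N_.(t)-N_.(u)\le1$. Then
\begin{equation}\label{inc}
E_V[G(t)-G(u)]^2\le c\nu.
\end{equation}
For $W_1^\#$ this holds because $F$ is Lipschitz and
$\hat\Gamma(t)-\hat\Gamma(u)\le c\nu$. For $W_0^\#$ the left side equals
$[\hat\cP(u,t)-1]^2\hat K(u,u)+\int_{(u,t]}\hat\cP(w,t)^2\hat C(dw)$, and
$|\hat\cP(u,t)-1|\le c\nu$.

The process $G$ starts at 0 and moves only at the jumps of $N_.$. So
$G=G_n\circ N_.$, where $G_n$ is the continuous process on $[0,1]$ that is linear
between consecutive values of $N_.$ and constant after $N_.(\tau)$. By (\ref{inc})
and the triangle inequality in $L_2$, we have $E_V[G_n(a)-G_n(a')]^2\le c|a-a'|$.
The increments are Gaussian, so their fourth moments are at most $3c^2|a-a'|^2$,
and $G_n$ is tight by (C). Since $N_.\to EN$ and $EN$ is continuous, $G$ is
asymptotically tight.

It follows that $W^\#\Rightarrow W$ along every regular sequence. Equivalently,
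\[
r_n=\sup_{f\in BL_1}|E_Vf(W^\#)-Ef(W)|\to0
\]
along every such sequence (van der Vaart and Wellner, 1996, Section 1.12). Lemma 2
gives $r_n\to_P0$, which is the conditional assertion.

The unconditional assertion is a general consequence of the conditional one
(compare B\"ucher and Kojadinovic, 2017). Let the sample be random again. If
$f,g\in BL_1$ and $f(W^\#)$, $g(\hat W)$ are measurable, Fubini's theorem gives
\[
|Eg(\hat W)f(W^\#)-Eg(\hat W)\,Ef(W)|\le E^*r_n\to0.
\]
Taking $f$ and $g$ to depend on finitely many coordinates identifies the finite
dimensional limits of $(\hat W,W^\#)$. Now take $g=1$ and
\[
f(w)=\tfrac12\min\Big\{1,\ \sup_{|t-u|\le\epsilon,\,D\in\cD}|w(t,D)-w(u,D)|\Big\}.
\]
Then $f(W^\#)$ is measurable by right continuity, and $Ef(W)\to0$ as
$\epsilon\to0$. Hence $W^\#$ is asymptotically equicontinuous. So is $\hat W$, by
part (i), and the pair converges weakly. \done

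\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}
\setlength{\itemsep}{0pt}}

\item Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting
processes: a large sample study. {\it Ann. Statist.} {\bf 10} 1100--1120.

\item Bagdonavi\v{c}ius, V. and Nikulin, M. (1999). Generalized proportional
hazards model based on modified partial likelihood. {\it Lifetime Data Analysis}
{\bf 5} 329--350.

\item Billingsley, P. (1968). {\it Convergence of Probability Measures.} Wiley,
New York.

\item B\"ucher, A. and Kojadinovic, I. (2017). A note on conditional versus joint
unconditional weak convergence in bootstrap consistency results. arXiv:1706.01031.

\item Burr, D. and Doss, H. (1993). Confidence bands for the median survival time
as a function of the covariates in the Cox model. {\it J. Amer. Statist. Assoc.}
{\bf 88} 1330--1340.

\item Dabrowska, D. M. (2005). Quantile regression in transformation models.
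arXiv:math/0511508.

\item Dabrowska, D. M. (2006). Estimation in a class of semiparametric
transformation models. {\it IMS Lecture Notes--Monograph Series} {\bf 49}
131--169. arXiv:math/0511506.

\item Dabrowska, D. M. and Doksum, K. A. (1987). Estimates and confidence intervals
for median and mean life in the proportional hazard model. {\it Biometrika}
{\bf 74} 799--807.

\item Dietrich, M. T., Dobler, D. and de Gunst, M. C. M. (2023). Wild bootstrap for
counting process-based statistics. arXiv:2310.17308.

\item Dobler, D., Pauly, M. and Scheike, T. H. (2018). Wild bootstrap based
confidence bands for multiplicative hazards models. arXiv:1808.00242.

\item Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators
and the von Mises method (Part 1). {\it Scand. J. Statist.} {\bf 16} 97--128.

\item Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a
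view toward application in survival analysis. {\it Ann. Statist.} {\bf 18}
1501--1555.

\item Lin, D. Y., Fleming, T. R. and Wei, L. J. (1994). Confidence bands for
survival curves under the proportional hazards model. {\it Biometrika} {\bf 81}
73--81.

\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and
Empirical Processes.} Springer, New York.

\item Vervaat, W. (1972). Functional central limit theorems for processes with
positive drift and their inverses. {\it Z. Wahrsch. Verw. Gebiete} {\bf 23}
245--253.

\item Zucker, D. M., Gorfine, M. and Hsu, L. (2006). Pseudo full likelihood
estimation for prospective survival analysis with a general semiparametric shared
frailty model: asymptotic theory. arXiv:math/0602253.

\end{list}

\end{document}
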